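# How global is the Lovász ϑ kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lovász ϑ kernel was proposed as a global alternative to kernels that count small substructures. This paper bounds its advantage over them, using the $k$-dimensional Weisfeiler–Leman test as the measure of locality. We take the linear base kernel and break ties between optimal embeddings by least Frobenius norm. For $k\le n^{3/4}$, we prove that two $n$-node graphs which the test does not distinguish have normalized margin $O\big((\log n\,(\log\log n)^2/k)^{1/3}\big)$. We also construct such pairs, with unique optimal embeddings, that have margin $\Omega(1/\sqrt{k\log k})$ on $k^{O(1)}$ nodes, and constant margin on $2^{O(k)}$ nodes. Hence no fixed dimension captures the kernel, while the dimension needed to capture all its separations with a small constant margin is $(\log n)^{1+o(1)}$.

## 1. Introduction

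Kernels based on walks, paths or graphlets describe a graph by counting simple patterns. Johansson et al. (2014) instead embed the whole graph by its Lovász orthonormal labelling, and record the smallest cone around each subset of the embedded nodes. Since the embedding depends on every edge, these cones are meant to carry information that local counts miss.

Their theoretical evidence is a margin bound for random graphs against planted clique graphs. That separation can be read off from the Lovász number alone (Feige & Krauthgamer, 2000), which a fixed level of the Weisfeiler–Leman hierarchy determines. It is therefore natural to ask how far the margin bound can be extended. Can the kernel separate classes that no local kernel separates, and with what margin?

**Main contributions** We answer this from both sides. In Section 3 we show that a large margin always has a local explanation. With the linear base kernel and least-norm tie-breaking, graphs separated with normalized margin $\gamma\ge n^{-1/5}$ are distinguished in dimension $O(\gamma^{-3}\log n\,(\log\log n)^2)$.

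In Section 4 we show that dimension $\Omega(\log n)$ can be necessary for a small constant $\gamma$, and that dimension $\Omega(\gamma^{-2}/\log(1/\gamma))$ can be necessary as $\gamma\to0$. In the latter examples, the sampled kernel separates graphs that agree in dimension $n^{\Omega(1)}$.

The dependence on $n$ is thus determined up to a factor $(\log\log n)^2$. The exponent of $1/\gamma$ lies between 2 and 3, and we do not determine it.

## 2. Local graph kernels

We write $G\equiv_kH$ if the $k$-dimensional Weisfeiler–Leman test does not distinguish $G$ and $H$. Equivalently, they have the same homomorphism counts from all graphs of treewidth at most $k$ (Dvořák, 2010), or Duplicator wins the bijective game with $k+1$ pebbles (Hella, 1996). For $k\ge2$, such graphs have the same random walk, shortest-path and subtree features, and the same counts of graphlets on at most $k+1$ nodes.

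The expressivity of local kernels has been studied through property testing (Kriege et al., 2018) and through margins (Franks et al., 2024). A bounded dimension suffices to determine the value of a semidefinite program (Atserias & Fijalkow, 2023) and its least-norm solution (Qian & Morris, 2026). These results cover the embedding. They do not cover the kernel, which averages over subsets of up to $n$ nodes, and randomness on the nodes can take a model outside the hierarchy (Abboud et al., 2021). We know of no earlier margin bound, in either direction, for the Lovász ϑ kernel on equivalent graphs.

Our upper bound approximates noisy positive functions by sums of squares. Such approximations were developed for lower bounds on semidefinite formulations by Kothari & Lin (2026) and Pelleriti & Pokutta (2026), and we adapt their approach to random deletion. Our examples use the parity twist of Cai et al. (1992), and represent monotone functions by linear inequalities in the spirit of Oliveira & Pudlák (2019).

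## 3. Lovász values of random subsets

This section fixes our conventions and proves the upper bound. Throughout, $c$ and $c_1$ denote positive absolute constants, and matrices carry the Frobenius norm.

An orthonormal labelling of $G=(V,E)$ assigns unit vectors $\mathbf u_i$ to the nodes, orthogonal for distinct non-adjacent nodes. It is *optimal* if some unit vector $\mathbf c$ has $\mathbf c^\top\mathbf u_i\ge\vartheta(G)^{-1/2}$ for all $i$. Let $\kappa$ be its Gram matrix, and let $\Delta_B$ be the set of probability vectors supported on $B$.

**Definition 1** (Johansson et al., 2014). *The Lovász value of a nonempty set $B\subseteq V$ is*
$$\vartheta_B(G)=\min\{\|\mathbf z\|^2:\mathbf z^\top\mathbf u_i\ge1\text{ for all }i\in B\}=\max_{\alpha\in\Delta_B}\frac1{\alpha^\top\kappa\alpha}.\tag{1}$$

We set $\vartheta_\emptyset=0$. As in their geometric description and algorithm, the enclosing cone is one-sided.

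The kernel needs a rule for choosing among optimal labellings. By (1), the optimal Gram matrices form a compact convex set, and **we always use the one of least norm**. The graphs of Section 4 have only one.

**Definition 2.** *For a base kernel with feature map $\psi$, let $\varphi_G(d)$ be the average of $\psi(\vartheta_B(G))$ over sets of size $d$, for $1\le d\le n$. The normalized margin of two $n$-node graphs is*
$$\gamma(G,H)=\frac{\|\varphi_G-\varphi_H\|}{\vartheta\sqrt n},\qquad\vartheta=\max(\vartheta(G),\vartheta(H)).$$

The Lovász ϑ kernel is $\langle\varphi_G,\varphi_H\rangle$. For the linear base kernel $\psi(x)=x$, we have $d\vartheta(G)/n\le\varphi_G(d)\le\vartheta(G)$. The lower bound follows by restricting the dual solution of Lovász (1979, Theorem 5) to $B$. So, within a constant factor, $\gamma$ is the best margin between $G$ and $H$ divided by the radius of the data.

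Put $L_n=\log n\,(\log\log n)^2$.

**Theorem 1.** *Let $n$ be sufficiently large, $k\le n^{3/4}$, and $\psi$ be 1-Lipschitz. If $G\equiv_kH$ are $n$-node graphs, then*
$$\gamma(G,H)=O\big((L_n/k)^{1/3}\big).$$

We derive this from a statement about distributions. Let $\mu_p$ be the law of a subset containing each node independently with probability $p$.

**Theorem 2.** *Let $n$ be sufficiently large, $0<\delta\le1/2$, and $G\equiv_kH$ be $n$-node graphs with $k\ge c_1\delta^{-3/2}L_n$. For all $0<p<1$ and $\theta\ge1$,*
$$\Pr_{C\sim\mu_p}\big[\vartheta_C(H)\ge\theta-n^{-2}\big]\ \ge\ \Pr_{B\sim\mu_{(1-\delta)p}}\big[\vartheta_B(G)\ge\theta\big]-n^{-2}.$$

### 3.1. Transfer between equivalent graphs

We identify a subset with its indicator vector $x$, so that functions of subsets are multilinear polynomials. Let $H$ have node set $W$ and Gram matrix $\kappa'$. A *sum of squares* means a finite sum $\sum_jP_j^2$ of scalar or symmetric-matrix-valued polynomials, with degree $2\max_j\deg P_j$.

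**Lemma 1.** *Let $G\equiv_kH$ with $k$ sufficiently large. Then $\vartheta(G)=\vartheta(H)$. There is also a linear map $\Phi$, taking scalar, $\mathbb R^V$-valued and $\mathbb R^{V\times V}$-valued functions of degree at most $k/4$ to the corresponding functions for $W$, with these properties.*

1. *For every $p$, it fixes scalar constants, preserves $\mu_p$-means of scalar functions, and does not increase $L^2(\mu_p)$ norms.*
2. *If $S$ is a sum of squares, then $\Phi S\succeq0$. If each $s_i$ is $x_i$ times a sum of squares, then $(\Phi s)(C)$ is nonnegative and supported on $C$.*
3. *$\Phi(S\mathbf1)=(\Phi S)\mathbf1$, $\ \Phi(\mathbf1^\top S\mathbf1)=\mathbf1^\top(\Phi S)\mathbf1$, and $\Phi\langle\kappa,S\rangle=\langle\kappa',\Phi S\rangle$.*

*Proof.* We use Theorems 1.1 and 2.8 of Roberson & Seppelt (2024): if $G\equiv_{3t-1}H$, then the level-$t$ Lasserre relaxation of isomorphism is feasible. This gives a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2t$ in a $V\times W$ matrix $\pi$. It has $\tilde{\mathbb E}1=1$, is nonnegative on squares, and in degrees below $2t$ respects the following relations:

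- $\pi_{ia}^2=\pi_{ia}$, and all row and column sums of $\pi$ are 1.
- $\pi_{ia}\pi_{jb}=0$ unless $i\mapsto a$, $j\mapsto b$ is a partial isomorphism.

These imply $\pi\pi^\top=I$ and $\pi^\top\pi=I$. Nonnegativity gives the Cauchy–Schwarz inequality for $\tilde{\mathbb E}$.

Let $\hat\kappa=\tilde{\mathbb E}\,\pi^\top\kappa\pi$. It has unit diagonal and vanishes on the non-edges of $H$. With $b_i=\mathbf c^\top\mathbf u_i$ we have $\kappa\succeq bb^\top$, so $\hat\kappa\succeq\hat b\hat b^\top$ for $\hat b=\tilde{\mathbb E}\pi^\top b$. As $\tilde{\mathbb E}\pi$ is doubly stochastic, every entry of $\hat b$ is at least $\vartheta(G)^{-1/2}$. Hence $\vartheta(H)\le\vartheta(G)$. By symmetry equality holds, and $\hat\kappa$ is optimal for $H$.

Now $\|\kappa'\|\le\|\hat\kappa\|\le\|\kappa\|$, the second step by Cauchy–Schwarz. Symmetry again forces equality, so $\hat\kappa=\kappa'$ and
$$\tilde{\mathbb E}\|\pi\kappa'\pi^\top-\kappa\|^2=\|\kappa'\|^2+\|\kappa\|^2-2\langle\kappa',\hat\kappa\rangle=0.\tag{2}$$

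For $y\in\{0,1\}^W$, the entries of $\pi y$ are idempotent modulo the relations. We can therefore define, for scalars, vectors and matrices,
$$\Phi f(y)=\tilde{\mathbb E}f(\pi y),\qquad\Phi s(y)=\tilde{\mathbb E}\,\pi^\top s(\pi y),\qquad\Phi S(y)=\tilde{\mathbb E}\,\pi^\top S(\pi y)\pi.$$
In the expansion of $\prod_{i\in U}(\pi y)_i$, only injective maps $U\to W$ contribute, and their coefficients sum to 1. The mean is thus $p^{|U|}$, so means are preserved. Cauchy–Schwarz gives $\|\Phi S\|^2\le\Phi(\|S\|^2)$, and likewise for scalars and vectors. This proves property 1.

For property 2, $v^\top\pi^\top P^2\pi v=\|P\pi v\|^2$, and $\pi_{ia}(\pi y)_iP^2=y_a(\pi_{ia}P)^2$ for scalar $P$. Property 3 follows from $\pi\mathbf1=\mathbf1$, equation (2) and Cauchy–Schwarz. ∎

### 3.2. Random deletion

The maximizer in (1) may have high degree as a function of $B$, so Lemma 1 does not apply to it directly. We smooth it with the operator
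$$\mathcal D_\delta f(B)=\mathbb E_{R\sim\mu_\delta}f(B\setminus R).$$
Deletion suits the problem because a vector supported on $B\setminus R$ is still supported on $B$.

**Lemma 2.** *Let $n$ be sufficiently large, $0<\delta\le1/2$ and $0<p<1$. Let $X$ map subsets of $[n]$ to symmetric matrices of a fixed order at most $n$, with $0\preceq X\preceq I$. Then $\mathcal D_\delta X$ is within $n^{-15}$ in $L^2(\mu_p)$ of a sum of squares of degree $O(\delta^{-3/2}L_n)$.*

The complete proof is in the supplementary material below.

*Proof of Theorem 2.* We may assume $\theta\le\vartheta\le n$. Let $f(B)$ indicate the event $\vartheta_B(G)\ge\theta$, and let $\rho$ be its probability under $\mu_{(1-\delta)p}$.

If $f(B)=1$, choose $\alpha(B)\in\Delta_B$ with $\alpha^\top\kappa\alpha=1/\theta$. This is possible by (1), since the form equals 1 at the corners of $\Delta_B$. Otherwise put $\alpha(B)=0$. Then $Y=\mathcal D_\delta(\alpha\alpha^\top)$ satisfies
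$$Y\mathbf1=\mathcal D_\delta\alpha,\qquad\mathbf1^\top Y\mathbf1=\theta\langle\kappa,Y\rangle=\mathcal D_\delta f.$$

By Lemma 2, approximate $Y$, each $\mathcal D_\delta\alpha_i$, and $\mathcal D_\delta(1-f)$ by sums of squares $S$, $s_i$ and $r$. Replace $s_i$ by $x_is_i$, which cannot increase the error. The three defects
$$S\mathbf1-s,\qquad1-\mathbf1^\top S\mathbf1-r,\qquad\theta\langle\kappa,S\rangle-\mathbf1^\top S\mathbf1$$
have $L^2(\mu_p)$ norm at most $2n^{-13}$. By Lemma 1, the same holds for the defects formed from $S'=\Phi S$, $s'=\Phi s$, $\Phi r$ and $\kappa'$.

Let $Z=\mathbf1^\top S'\mathbf1$. Its mean is at least $\rho-n^{-14}$. Since $\Phi r\ge0$, it exceeds 1 by at most the absolute value of the second defect. Thus $\Pr[Z\ge n^{-3}]\ge\rho-2n^{-3}$. By Chebyshev's inequality, with probability at least $\rho-n^{-2}$ we have $Z\ge n^{-3}$ and all defects have norm at most $n^{-8}$.

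On this event put $v=S'\mathbf1$. From $S'\succeq0$ we get $vv^\top\preceq ZS'$, and hence $v^\top\kappa'v\le Z^2(1+n^{-5})/\theta$. Since $\|s'-v\|\le n^{-8}$ and $\kappa'\preceq nI$,
$$s'^\top\kappa's'\le\frac{Z^2}\theta\big(1+O(n^{-4})\big),\qquad\mathbf1^\top s'\ge Z(1-n^{-4}).$$
The vector $s'$ is nonnegative and supported on $C$. So (1) gives $\vartheta_C(H)\ge\theta(1-O(n^{-4}))\ge\theta-n^{-2}$. ∎

### 3.3. Margin bound

*Proof of Theorem 1.* Put $\delta=(c_1L_n/k)^{2/3}$. Since $\gamma\le1$, we may assume $\delta\le1/2$. The bound on $k$ gives $\delta^2n\ge\log n$.

Let $P_G(d,\theta)$ be the probability that a uniform $d$-set has Lovász value at least $\theta$. It is nondecreasing in $d$, and we extend it as a constant beyond $d=n$. With $h=\lceil3\delta n\rceil$ and $1\le\theta\le\vartheta$, we claim that
$$P_G(d,\theta)\le P_H(d+h,\theta-n^{-2})+3n^{-2}.$$
If $d+h>n$, the right side exceeds 1. Otherwise apply Theorem 2 with $p=d/n+2\delta$. By Hoeffding's inequality, the events $|B|<d$ and $|C|>d+h$ each have probability at most $n^{-2}$, which proves the claim.

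Subtract $P_H(d,\theta)$ from both sides. The right side stays nonnegative, so it bounds $(P_G-P_H)_+$. Integrated over $\theta$ and summed over $d$, it telescopes to $O(h\vartheta)$. By symmetry, the Wasserstein distances $W_d=\int_1^\vartheta|P_G-P_H|\,d\theta$ satisfy $\sum_dW_d=O(\delta n\vartheta)$.

Finally, $\|\varphi_G(d)-\varphi_H(d)\|\le W_d\le\vartheta$ because $\psi$ is 1-Lipschitz. Hence $\gamma^2=O(\delta)$. ∎

## 4. Graphs that need a global kernel

We now show that the margin cannot decay much faster. In this section the base kernel is linear.

**Theorem 3.** *For every sufficiently large $k$ there are pairs $G\equiv_kH$ of each of the following kinds. Each graph has a unique optimal Gram matrix.*

*(a) The graphs have $n=k^{O(1)}$ nodes, and $\varphi_G(d)\le0.6\,\vartheta$ and $\varphi_H(d)\ge0.9\,\vartheta$ whenever $|d-n/2|\le cn/(k\log k)$. Moreover, $\gamma(G,H)=\Omega(1/\sqrt{k\log k})$.*

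*(b) The graphs have $n=2^{O(k)}$ nodes, and $\gamma(G,H)\ge c$.*

By Theorem 1 of Johansson et al. (2014), $O(n\log n)$ sampled subsets reveal the gap in (a).

### 4.1. Forcing the labelling

Take a set of coordinates consisting of an even number, at least 22, of *hubs* $\Lambda$, and a *reservoir* of $2m$ coordinates grouped in $m$ pairs. A *link* is a reservoir pair, or any pair of coordinates containing a hub. We use two kinds of vectors:

- the link vectors $\mathbf e_a+\mathbf e_b$;
- the signed vectors $(\mathbf1_{I^+}-\mathbf1_{I^-})/t$, where $t\in\{2,3\}$, the sets $I^\pm$ are disjoint, $|I^\pm|=t(t\pm1)$ and $I^-\subseteq\Lambda$.

All satisfy $\|\mathbf x\|^2=\mathbf1^\top\mathbf x=2$. Form a graph whose nodes are all link vectors and any multiset of signed vectors. Join two nodes when their vectors are not orthogonal.

The next lemma is related to the unique vector colourability of Kneser graphs (Godsil et al., 2017).

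**Lemma 3.** *This graph has $\vartheta=m+|\Lambda|/2$. Up to isometry, its only optimal labelling is $\mathbf x\mapsto\mathbf x/\sqrt2$.*

*Proof.* Put $\nu=m+|\Lambda|/2$. The stated labelling, with $\mathbf c$ parallel to $\mathbf1$, shows $\vartheta\le\nu$. A perfect matching of the coordinates by links is an independent set of size $\nu$, so equality holds.

Scale any optimal labelling and its vector $\mathbf c$ to vectors $\mathbf v$ and $\mathbf h$ with $\|\mathbf v\|^2=2$, $\|\mathbf h\|^2=2\nu$ and $\mathbf h^\top\mathbf v\ge2$. By the equality case of Cauchy–Schwarz, the vectors of every perfect matching sum to $\mathbf h$. Removing any four coordinates leaves a set with a perfect matching. Hence
$$\mathbf v_{ab}+\mathbf v_{ij}=\mathbf v_{ai}+\mathbf v_{bj}\tag{3}$$
whenever $a,b,i,j$ are distinct and these four pairs are links.

Define $\mathbf f_a=(\mathbf v_{ai}+\mathbf v_{aj}-\mathbf v_{ij})/2$ for distinct hubs $i,j\ne a$. By (3), this does not depend on $i,j$, and $\mathbf v_{ab}=\mathbf f_a+\mathbf f_b$ for every link. Computing $\mathbf f_a$ and $\mathbf f_b$ from disjoint triangles shows that they are orthogonal. So $\|\mathbf f_a\|^2+\|\mathbf f_b\|^2=2$ on links. Every coordinate lies in a triangle of links, so the $\mathbf f_a$ are orthonormal, and $\mathbf h=\sum_a\mathbf f_a$.

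Let $\mathbf v$ label a signed vector $\mathbf x$, and put $\xi_a=\mathbf v^\top\mathbf f_a$. Then $\xi_a+\xi_b=0$ on every link orthogonal to $\mathbf x$. Three hubs lie outside $I^+\cup I^-$, which forces $\xi=0$ outside that set. All pairs between $I^+$ and $I^-$ are links, so $\xi=\lambda\mathbf x$ for some $\lambda$. Now $2\le\mathbf h^\top\mathbf v=2\lambda$ and $2=\|\mathbf v\|^2\ge2\lambda^2$. Thus $\lambda=1$ and $\mathbf v=\sum_ax_a\mathbf f_a$. ∎

Substituting $\mathbf z=(\mathbf1+w)/\sqrt2$ in (1), we obtain
$$\vartheta_B=\min\{\tfrac12\|\mathbf1+w\|^2:w^\top\mathbf x\ge0\text{ for all }\mathbf x\in B\}.\tag{4}$$
A signed vector in $B$ imposes $\sum_{I^-}w_a\le\sum_{I^+}w_a$.

### 4.2. Computing with cones

Let $\mathcal C$ be a monotone circuit with binary AND gates and OR gates of any fan-in. Its size $s$ counts gates and wires, and its depth is $\ell$.

We build a graph $G(\mathcal C)$ as in Section 4.1. The hubs are the gates (including the inputs), further coordinates $o,o',o_1,\dots,o_6$, and padding. Let $O=\{o_1,\dots,o_6\}$. Take $m$ divisible by 10, and partition the reservoir once into blocks $R_4$ of size 4 and once into blocks $R_{10}$ of size 10. The signed vectors are as follows.

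| Role | $I^-$ | $I^+$ |
|---|---|---|
| input $i$ | $\{i,o'\}$ | $O$ |
| reference | $O$ | $\{o,o'\}\cup R_{10}$ |
| gate $g=a\wedge b$ | $\{g,o\}$ | $\{a,b\}\cup R_4$ |
| wire $a\to g$ | $\{g,o_1\}$ | $\{a,o_2\}\cup R_4$ |
| wire $a\to g$ | $\{g,o_2\}$ | $\{a,o_1\}\cup R_4$ |

The last two rows apply to each wire into an OR gate, and to one extra wire from the output to $o$. Each input vector appears once. Every other signed vector appears $m$ times, for each choice of block. A subset $B$ switches on the inputs whose vectors it contains.

**Lemma 4.** *Let $0<\varepsilon<1/2$ and $m\ge(s3^\ell/\varepsilon)^{c_1}$. Then $G(\mathcal C)$ has $O(sm^2)$ nodes. If $p=d/n\ge1/3$ and $\mathcal C$ accepts a $\mu_p$-random input with probability $\rho$, then*
$$\rho-\varepsilon\le\varphi(d)/\vartheta\le p+\rho+\varepsilon.$$

*Proof.* Suppose that $\mathcal C$ accepts $B$, and that $B$ contains a copy of every signed vector other than the inputs. Let $w$ be feasible in (4), and assume its mean on the reservoir is negative. Averaging the constraints over blocks, and adding the two rows for each wire, gives
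$$w_i<w_o,\qquad w_g+w_o<w_a+w_b,\qquad w_g<w_a$$
for true inputs, AND gates and wires respectively. By induction, every true gate has $w_g<w_o$. This contradicts the wire from the output to $o$. So the mean is nonnegative, and $\vartheta_B\ge m$.

Suppose instead that $\mathcal C$ rejects $B$. Put $M=10\cdot3^{\ell+1}$. For a gate $g$ at depth $\ell(g)$, set
$$w_g=M+M\cdot\mathbb 1[g\text{ is false}]-10\cdot3^{\ell(g)}.$$
Set $w_{o'}=5M+10$, and $w=M$ on the remaining hubs. On a reservoir pair, set $w=0$ if its link is in $B$, and $w=-1$ otherwise.

All hub values lie in $[1,6M]$, so the link constraints in $B$ hold. The constraints of true inputs hold with equality. In every other row of the table, the hubs leave slack at least 10, which absorbs the block. Thus $\vartheta_B$ is at most $25|\Lambda|M^2$ plus the number of reservoir pairs whose link is in $B$. That number has mean $pm$.

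A uniform $d$-set misses all copies of some repeated vector with probability $O(sm(2/3)^m)$. Its pattern on the inputs is within total variation distance $s^2/n$ of $\mu_p$, by comparing sampling with and without replacement. Since $\vartheta=m+O(s)$ and always $\vartheta_B\le\vartheta$, the bounds follow. ∎

### 4.3. Twisted circuits

We use the following result of Atserias & Dawar (2019, Section 3.2). For all large $N$ there is a system $A\xi=\tau^*$ of $O(N)$ equations over $\mathbb F_2$, in $N$ variables and with three variables per equation, with two properties:

- Every assignment violates at least a quarter of the equations.
- There is a nonempty family $\mathcal F$ of partial assignments, closed under restriction, whose members satisfy all equations inside their domains. Any member on fewer than $cN$ variables extends within $\mathcal F$ to any further variable.

Our circuits $\mathcal C_\tau$ depend on a right-hand side $\tau$ only through copies of one module. The module starts from gates $[e,b]$, read as "variable $e$ has value $b$". For each equation $q$ on $e_1,e_2,e_3$, it forms all eight conjunctions
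$$([e_1,b_1]\wedge[e_2,b_2])\wedge[e_3,b_3].$$
For $\sigma\in\mathbb F_2$, an OR gate $[q,\sigma]$ collects those with $b_1+b_2+b_3=\tau_q+\sigma$. So $[q,1]$ signals a violation.

A vector $\xi\in\mathbb F_2^N$ acts on the gates by replacing each index $(e,b)$ by $(e,b+\xi_e)$, in all copies at once. Call the family *twisted* if each gate has indices from at most three variables, and this action fixes the output and carries $\mathcal C_\tau$ to $\mathcal C_{\tau+A\xi}$.

**Lemma 5.** *For a twisted family, a common value of $m$, and $9(k+1)\le cN$, we have $G(\mathcal C_0)\equiv_kG(\mathcal C_{\tau^*})$.*

*Proof.* The action permutes coordinates, so it preserves inner products. It carries the nodes of $G(\mathcal C_0)$ to those of $G(\mathcal C_{A\xi})$.

A node involves at most three gates. Its image therefore depends only on a set of at most nine variables, its *support*, which is constant on orbits. If the presence of a node depends on $\tau$, it depends on a single $\tau_q$, and the support contains the variables of $q$. So an assignment satisfying the equations inside a support maps the nodes of $G(\mathcal C_0)$ in that orbit bijectively onto those of $G(\mathcal C_{\tau^*})$.

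Duplicator keeps a member of $\mathcal F$ on the union of the supports of the pebbled nodes, restricting it when a pebble is lifted. For each orbit separately, she extends it to that orbit's support and uses the resulting map. Together these maps form her bijection. She then keeps the extension for the orbit that Spoiler chooses. The pebbled nodes are always matched by one coordinate permutation, so she never loses. ∎

*Proof of Theorem 3.* Take $N=\Theta(k)$ as in Lemma 5, $G=G(\mathcal C_0)$ and $H=G(\mathcal C_{\tau^*})$. Uniqueness follows from Lemma 3. It remains to supply the twisted families.

**(a)** Let $J=\lceil3\log_2N\rceil$ and $h=NJ$. There are $2h$ inputs $(e,j,b)$, with $j\le J$, grouped in pairs over $b$. Let $y$ list the AND and the OR of every pair. Then $y$ has the same weight as the input, and its gates are fixed by the action.

Threshold functions have monotone circuits of polynomial size and logarithmic depth (Valiant, 1984). At weight exactly $h$, the negation of $y_i$ is the statement that at least $h$ other bits of $y$ are on (Berkowitz, 1982). So such circuits in $y$ compute gates $\mathrm{first}_{e,j}$ which, at weight $h$, say that $j$ is the first pair of $e$ whose two bits differ. Put
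$$[e,b]=\bigvee_j\big(\mathrm{first}_{e,j}\wedge(e,j,b)\big).$$
At weight $h$ these gates describe a partial assignment. It is total if every variable has a differing pair.

Since $A\xi=\tau^*$ is unsatisfiable, some set $Y$ of its equations sums to $0=1$. From the gates $[q,0]$ and $[q,1]$ with $q\in Y$, a balanced monotone circuit computes a gate $\mathrm{odd}$. On total assignments it gives the parity of the number of violations in $Y$. Define
$$f_\tau=[\,|y|>h\,]\vee\big([\,|y|\ge h\,]\wedge\mathrm{odd}\big).$$

For $\tau=0$, the gate $\mathrm{odd}$ is false on total assignments, and by monotonicity on partial ones. So $f_0$ accepts exactly the inputs of weight above $h$. For $\tau=\tau^*$, it is true on total assignments. So $f_{\tau^*}$ accepts every input of weight at least $h$ in which each variable has a differing pair. For $p\in[1/3,2/3]$, the last condition fails with probability at most $N(5/9)^J\le N^{-3/2}$.

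At $p=1/2$ the weight is symmetric about $h$, and equals $h$ with probability at least $1/(2\sqrt h)$. By Cauchy–Schwarz, the probability of any event on $2h$ bits has derivative at most $\frac12\sqrt{2h/(p(1-p))}\le\frac32\sqrt h$ in absolute value on $[1/3,2/3]$. Hence, for $|p-1/2|\le1/(24h)$,
$$\Pr[f_0=1]\le\frac12-\frac1{8\sqrt h},\qquad\Pr[f_{\tau^*}=1]\ge\frac12+\frac1{8\sqrt h}.$$

Let $\mathcal C_\tau$ be the majority of $2h^2+1$ copies of $f_\tau$ on disjoint inputs. This family is twisted, has size $N^{O(1)}$ and has depth $O(\log N)$. By Hoeffding's inequality, the two acceptance probabilities are $o(1)$ and $1-o(1)$. Lemma 4 with $\varepsilon=0.01$ gives the stated gap on $\Omega(n/h)$ coordinates, and $h=\Theta(k\log k)$.

**(b)** Let $K=\Theta(N)$ be the number of occurrences of variables in equations. Take one input for each occurrence and each value $b$. Let $[e,b]$ be the OR of the value-$b$ inputs of the occurrences of $e$, and put
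$$f_\tau=\bigvee_e\big([e,0]\wedge[e,1]\big)\vee\bigvee_q[q,1].$$
Let $\beta=2^{-60}$ and $1-p\in[\beta,2\beta]$. The circuit $f_0$ rejects if all value-1 inputs are off, so $\Pr[f_0=0]\ge\beta^K$.

If $f_{\tau^*}$ rejects, every occurrence has an input that is off, and the gates $[e,b]$ give a partial assignment violating no equation. Any completion violates at least $K/12$ equations. Each of these has an occurrence with both inputs off. A union bound over the $4^K$ input patterns gives
$$\Pr[f_{\tau^*}=0]\le4^K(2\beta)^{13K/12}\le(\beta/3)^K.$$

Let $\mathcal C_\tau$ be a balanced AND of $(2/\beta)^K$ copies of $f_\tau$ on disjoint inputs. This family is twisted, has size $2^{O(N)}$ and has depth $O(N)$. The acceptance probabilities are again $o(1)$ and $1-o(1)$. Lemma 4 with $\varepsilon=\beta/4$ gives $\varphi_H(d)-\varphi_G(d)\ge\beta\vartheta/3$ for at least $\beta n-1$ values of $d$. ∎

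## 5. Conclusion

We have bounded the margin that the linear Lovász ϑ kernel can achieve on locally indistinguishable graphs. Its random subsets take it beyond every fixed level of the Weisfeiler–Leman hierarchy. With least-norm tie-breaking, however, each of its constant-margin separations is visible in dimension $(\log n)^{1+o(1)}$, and logarithmic dimension can be necessary.

Two questions remain. The first is the true rate of decay between $k^{-1/3}$ and $k^{-1/2}$. The gap comes from the exponent $3/2$ in Lemma 6 below. The heat smoothing conjecture in $L^{4/3}$ would have been the natural route to exponent 1, but it is false (Heilman & Ivanisvili, 2026). The second concerns Gaussian base kernels. Theorem 1 applies to them after rescaling, but says little when their width is far below $\vartheta$.

## Supplementary material

### A. Polynomial approximation after deletion

The complex-analytic step below follows Mendel & Naor (2014) and Eskenazis & Ivanisvili (2020). The sector estimate is a case of Liskevich & Perelmuter (1995).

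**Lemma 6.** *Let $0<p<1$, $0<\varepsilon\le1/2$ and $f:\{0,1\}^n\to[-1,1]$. For every $D$ there is a polynomial $P$ of degree at most $D$ with*
$$\|\mathcal D_\varepsilon f-P\|_{L^4(\mu_p)}\le\exp(-cD\varepsilon^{3/2}).$$

*Proof.* Let $\mathcal N=\sum_i(I-\mathbb E_i)$, where $\mathbb E_i$ averages coordinate $i$ under $\mu_p$. Put $t=\varepsilon/6000$ and $p'=(1-\varepsilon)p$.

*Step 1: $e^{t\mathcal N}\mathcal D_\varepsilon$ is a contraction from $L^4(\mu_{p'})$ to $L^4(\mu_p)$.* By Fubini, it suffices to treat one bit. Let $g(0)=a$, $g(1)=b$, $\Delta=b-a$ and $M=\max(|a|,|b|)$. Put
$$\omega(\lambda)=\mathbb E_{\mu_p}\big(a+p'\Delta+\lambda(x-p)\Delta\big)^4.$$
The choice $\lambda=1-\varepsilon$ corresponds to $\mathcal D_\varepsilon g$, and $\lambda=(1-\varepsilon)e^t$ to $e^{t\mathcal N}\mathcal D_\varepsilon g$.

Let $u=\varepsilon a+(1-\varepsilon)b$, so that $\max(|a|,|u|)\ge M/3$. For real $v$,
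$$v^4-u^4-4u^3(v-u)=(v-u)^2(v^2+2uv+3u^2)\ge\tfrac23(v-u)^2\max(u^2,v^2).$$
Averaging over $v=a,b$ and keeping only the term for $a$ gives
$$\mathbb E_{\mu_{p'}}g^4-\omega(1-\varepsilon)=p\big(\varepsilon a^4+(1-\varepsilon)b^4-u^4\big)\ge p\varepsilon\Delta^2M^2/54.$$
For $0\le\lambda\le1$, the two values inside $\omega$ have modulus at most $3M$ and differ by $\lambda\Delta$. So $\omega'(\lambda)\le108p\Delta^2M^2$. Since $e^t-1\le\varepsilon/(54\cdot108)$, the claim follows.

*Step 2: $e^{-z\mathcal N}$ is a contraction on complex $L^4(\mu_p)$ for $|\arg z|\le\pi/3$.* Take complex $a,b$ with moduli $r,s$ and relative angle $\phi$. The number $(a-b)(|a|^2\bar a-|b|^2\bar b)$ has real part $r^4+s^4-rs(r^2+s^2)\cos\phi$ and imaginary part $rs(r^2-s^2)\sin\phi$. Its argument lies in $[-\pi/6,\pi/6]$, because
$$r^2s^2\big((r^2+s^2)^2+3(r^2-s^2)^2\big)=4r^2s^2(r^4+s^4-r^2s^2)\le(r^4+s^4)^2.$$
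For any function $g$, the quantity $\mathbb E[(\mathcal Ng)|g|^2\bar g]$ is a nonnegative combination of such numbers. So $\|e^{-z\mathcal N}g\|_4^4$ has nonpositive derivative along each ray in the sector.

*Step 3.* By Step 1, $\mathcal D_\varepsilon f=e^{-t\mathcal N}g$ with $\|g\|_4\le1$. By duality, it suffices to bound $\Xi(t)$, where $\Xi(z)=\mathbb E[v\,e^{-z\mathcal N}g]$, $\|v\|_{4/3}\le1$, and $v$ is orthogonal to all polynomials of degree at most $D$.

Step 2 gives $|\Xi|\le1$ on the sector. Also, $\Xi$ is a polynomial in $e^{-z}$ divisible by $e^{-Dz}$. The sector contains the segment from $2-\pi i$ to $2+\pi i$. So the Schwarz lemma gives $|\Xi(z)|\le e^{-D}$ for $\operatorname{Re}z\ge3$.

It follows that $\Xi(z)\exp(D(z/6)^{3/2})$ has modulus at most 1 on the boundary of $\{|z|\le6,\ |\arg z|\le\pi/3\}$. The maximum principle yields $|\Xi(t)|\le\exp(-D(t/6)^{3/2})$. ∎

### B. Proof of Lemma 2

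We expand a noisy square into squares indexed by sets, and discard large sets using binomial tails. This device is taken from Pelleriti & Pokutta (2026, Section 7), who build on Kothari & Lin (2026). For symmetric noise on the uniform cube they obtain an exponent linear in the degree. Our version, for deletion under $\mu_p$, loses the factor $(\log\log n)^2$.

Choose $T=2^J$ between $16\log_2n$ and $32\log_2n$. Choose $\mathcal D=\mathcal D_\varepsilon$ with $\mathcal D^{2T}=\mathcal D_\delta$, and put $\varepsilon_t=1-(1-\varepsilon)^t$.

*Expansion.* Let $F=X^{1/2}$. Expand $R\mapsto F(B\setminus R)$ in the orthonormal product basis of $L^2(\mu_{\varepsilon_t})$. Up to sign, the coefficient of $U\subseteq[n]$ is
$$F_U^{(t)}(B)=\big(\varepsilon_t(1-\varepsilon_t)\big)^{|U|/2}\,\mathbb 1[U\subseteq B]\,(\partial_UF)\big((1-\varepsilon_t)\mathbf1_B\big),\tag{5}$$
where $F$ is extended multilinearly. Put $Q_r^{(t)}=\sum_{|U|=r}(F_U^{(t)})^2$. Parseval's identity gives $\sum_rQ_r^{(t)}=\mathcal D^tX\preceq I$.

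With $\beta=\varepsilon_t/\varepsilon_{2t}\ge1/2$, we have
$$\mathcal D^t\sum_rz^rQ_r^{(t)}=\sum_r(1-\beta+\beta z)^rQ_r^{(2t)}.\tag{6}$$
Indeed, both sides are tensor powers of one-bit bilinear maps applied to $(F,F)$. On one bit, the map defining $\sum_rz^rQ_r^{(t)}$ is
$$(f,g)\mapsto\mathcal D^t(fg)+(z-1)\varepsilon_t(1-\varepsilon_t)\,x\,\partial f\,\partial g.$$
Applying $\mathcal D^t$ multiplies its second term by $1-\varepsilon_t$, which proves (6).

*Discarding.* Let $b_i=16i^22^i$, $m_0=1/4$, and $m_i=\exp(-4\cdot2^i)$ for $i\ge1$. We construct
$$S_i=\sum_{r\le b_i}w_i(r)Q_r^{(2^i)},\qquad0\le w_i\le1,$$
and functions $0\preceq X_i\preceq m_iI$, such that $\mathcal DX=S_0+X_0$ and $\mathcal D^{2^{i-1}}S_{i-1}=S_i+X_i$.

Take $S_0=(\mathcal DF)^2$. Since $F^2\preceq F$, we have $0\preceq X_0\preceq\mathcal DF-(\mathcal DF)^2\preceq I/4$.

For $i\ge1$, equation (6) gives $\mathcal D^{2^{i-1}}S_{i-1}=\sum_rw_i(r)Q_r^{(2^i)}$ with $0\le w_i(r)\le\Pr[\mathrm{Bin}(r,\beta)\le b_{i-1}]$. Let $X_i$ consist of the terms with $r>b_i$. For these, the Chernoff bound gives
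$$w_i(r)\le\exp\Big(-\tfrac12\big(\sqrt{b_i/2}-\sqrt{b_{i-1}}\big)^2\Big)=m_i.$$
Combining the steps,
$$\mathcal D^TX=S_J+\sum_{i=0}^J\mathcal D^{T-2^i}X_i.\tag{7}$$

*Approximating $S_J$.* Let $s=T/2$, so that $\delta/4\le\varepsilon_s\le1/2$. By (5), $F_U^{(T)}=a^{|U|}(\mathcal D^sF)_U^{(s)}$, where $a^2=(2-\varepsilon_s)/(1-\varepsilon_s)\le4$. Consider the linear map
$$\Gamma P=\Big(\sqrt{w_J(|U|)}\,a^{|U|}P_U^{(s)}\Big)_{|U|\le b_J}.$$
The squares of the components of $\Gamma\mathcal D^sF$ sum to $S_J$, so $\|\Gamma\mathcal D^sF\|\le\sqrt n$ pointwise. The map $\Gamma$ does not increase degree. By Parseval's identity and Jensen's inequality, its norm from $L^4(\mu_{(1-\varepsilon_s)p})$ to $L^4(\mu_p)$ is at most $2^{b_J}$.

Apply Lemma 6 to the entries of $\mathcal D^sF$, with error $2^{-b_J}n^{-18}$. This gives a symmetric $P$ of degree at most
$$D=O\big(\delta^{-3/2}(b_J+\log n)\big)=O(\delta^{-3/2}L_n)$$
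with $\|\Gamma P-\Gamma\mathcal D^sF\|_4\le n^{-17}$. By Hölder's inequality, the sum of the squares of the components of $\Gamma P$ is within $n^{-16}$ of $S_J$ in $L^2(\mu_p)$.

*Recursion.* Let $\eta(j)$ be the supremum, over all admissible $X$ and $p$, of the $L^2(\mu_p)$ distance from $\mathcal D^jX$ to the sums of squares of degree at most $2D$. Deletion preserves this cone, and is a contraction from $L^2(\mu_{(1-\varepsilon)p})$ to $L^2(\mu_p)$. Always $\eta(j)\le\sqrt n$, and for $j\ge T$ equation (7) gives
$$\eta(j)\le n^{-16}+\sum_{i=0}^Jm_i\,\eta(j-2^i).$$
Since $\sum_im_i\le1/2$ and $\sum_im_i2^{2^i}\le1$, induction yields $\eta(j)\le2n^{-16}+\sqrt n\,2^{T-j}$. At $j=2T$ this is below $n^{-15}$. ∎

## References

Abboud, R., Ceylan, İ., Grohe, M., and Lukasiewicz, T. The surprising power of graph neural networks with random node initialization. In *IJCAI*, 2021.

Atserias, A. and Dawar, A. Definable inapproximability: new challenges for Duplicator. *J. Logic and Computation*, 2019. arXiv:1806.11307.

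Atserias, A. and Fijalkow, J. Definable ellipsoid method, sums-of-squares proofs, and the graph isomorphism problem. *SIAM J. Computing*, 2023.

Berkowitz, S. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

Dvořák, Z. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.

Eskenazis, A. and Ivanisvili, P. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 2020.

Feige, U. and Krauthgamer, R. Finding and certifying a large hidden clique in a semirandom graph. *Random Structures & Algorithms*, 2000.

Franks, B., Morris, C., Velingker, A., and Geerts, F. Weisfeiler–Leman at the margin: when more expressivity matters. In *ICML*, 2024.

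Godsil, C., Roberson, D., Rooney, B., Šámal, R., and Varvitsiotis, A. Universal completability, least eigenvalue frameworks, and vector colorings. *Discrete & Computational Geometry*, 2017.

Heilman, S. and Ivanisvili, P. A counterexample to Mendel–Naor heat smoothing for $1<p<2$. arXiv:2612.36345, 2026.

Hella, L. Logical hierarchies in PTIME. *Information and Computation*, 1996.

Johansson, F., Jethava, V., Dubhashi, D., and Bhattacharyya, C. Global graph kernels using geometric embeddings. In *ICML*, 2014.

Kothari and Lin. Report on semidefinite lower bounds for constraint satisfaction, revision 3, 2026. As cited by Pelleriti & Pokutta (2026).

Kriege, N., Morris, C., Rey, A., and Sohler, C. A property testing framework for the theoretical expressivity of graph kernels. In *IJCAI*, 2018.

Liskevich, V. and Perelmuter, M. Analyticity of submarkovian semigroups. *Proc. AMS*, 1995.

Lovász, L. On the Shannon capacity of a graph. *IEEE Trans. Information Theory*, 1979.

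Mendel, M. and Naor, A. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*, 2014.

Oliveira, M. de Oliveira and Pudlák, P. Representations of monotone Boolean functions by linear programs. *ACM Trans. Computation Theory*, 2019.

Pelleriti, N. and Pokutta, S. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

Qian, C. and Morris, C. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786, 2026.

Roberson, D. and Seppelt, T. Lasserre hierarchy for graph isomorphism and homomorphism indistinguishability. *TheoretiCS*, 2024. arXiv:2302.10538.

Valiant, L. Short monotone formulae for the majority function. *J. Algorithms*, 1984.
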